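# The Limits of Superlinear Convergence for the Scalar Reversal Quasi-Newton Method

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider the exact proximal point algorithm whose stepsize is updated by the scalar "reversal" quasi-Newton formula. Lemaréchal and Sagastizábal proved its q-superlinear convergence for convex functions with a Lipschitz gradient and quadratic growth, and left open whether such smoothness is needed. We determine how far both assumptions can be relaxed. In dimension at least two, take the convex functions whose gradient has a given concave modulus of continuity ω, and which grow at least like α(r)r² around their minimizer, with α nondecreasing. Convergence is q-superlinear throughout this class if and only if

$$\alpha(r)\int_r^{\mathrm e^{-3}}\frac{ds}{\omega(s)\,\ln\ln(1/s)}\to+\infty\qquad\text{as } r\downarrow0 .$$

Under quadratic growth, a log-Lipschitz gradient is therefore enough. By contrast, every linear rate can occur with a gradient that is Hölder continuous of all orders below one.

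**Key words.** Convex optimization, modulus of continuity, proximal point, quasi-Newton algorithms, superlinear convergence.

**AMS Subject Classification.** Primary: 65K05. Secondary: 90C25, 90C53.

## 1 Introduction

This paper concerns the speed of a proximal method for minimizing a differentiable convex function $f:\mathbb R^N\to\mathbb R$. The method is Algorithm 13 of [LS94], an idealized form of a variable metric bundle method. We recall it with the notation $g_n:=\nabla f(x_n)$, using the stepsize $t_n=1/\mu_n$ in place of the penalty $\mu_n$.

**Algorithm 1.**

*Step 0 (Start).* Take $x_0\in\mathbb R^N$, $t_0=1$, $n=0$.

*Step 1 (Proximal step).* Stop if $g_n=0$. Otherwise let $x_{n+1}$ minimize $f(x)+|x-x_n|^2/(2t_n)$.

*Step 2 (Reversal update).* Set $v_n:=g_n-g_{n+1}$ and

$$t_{n+1}:=t_n+d_n,\qquad d_n:=\frac{\langle v_n,x_n-x_{n+1}\rangle}{|v_n|^2}.\tag{1}$$

Increase $n$ and return to Step 1. □

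If $v_n=0$, one takes $t_{n+1}=+\infty$ and the next proximal point is optimal. We disregard finite termination: a *run* will always mean an infinite sequence generated by Algorithm 1.

Theorem 14 of [LS94] gives q-superlinear convergence under two assumptions: $\nabla f$ is locally Lipschitz, which forces $\mu_n\to0$, and $f$ grows quadratically. Proposition 15 of that paper shows that superlinear convergence fails on $|x|^3/3$. The authors leave open whether the smoothness assumption is necessary, and whether $\mu_n\to0$ is essential.

Related work falls into three groups:

- For prescribed stepsizes, the relation between growth and speed goes back to [Roc76] and [Luq84]; see [JSY26] for a recent account.
- Quasi-Newton proximal methods are analyzed in [BGLS95], and the global and local theory of reversal formulae is developed in [LS97].
- The increment $d_n$ is one of the two stepsizes of [BB88]. Failure of superlinear convergence for the Barzilai–Borwein gradient method is studied in [LJH26]. It occurs on strongly convex quadratics, where Algorithm 1 is superlinear.

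We know of no earlier necessary and sufficient condition for Algorithm 1. To state ours, let $\omega$ be a concave modulus of continuity for $\nabla f$, let $\alpha(r)r^2$ bound the growth of $f$ from below, with $\alpha$ nondecreasing, and set

$$\Omega(r):=\int_r^{\mathrm e^{-3}}\frac{ds}{\omega(s)\ln\ln(1/s)}.\tag{2}$$

The following statements hold for every $N\ge2$. They refer to the whole class of functions defined by $\omega$ and $\alpha$.

(i) All runs are q-superlinear if and only if $\alpha(r)\Omega(r)\to+\infty$ as $r\downarrow0$.

(ii) Under quadratic growth, this is equivalent to $\mu_n\to0$ in all runs, and also to r-superlinear convergence of all runs.

(iii) Under quadratic growth, a run with an exact linear rate exists if and only if $\int_0 ds/\omega(s)<+\infty$, that is, Osgood's condition [Osg98] fails. Every rate in $]0,1[$ then occurs.

(iv) With a Lipschitz gradient, the critical growth is $r^2\ln\ln(1/r)/\ln(1/r)$ for q-superlinear convergence, and $r^2/\ln(1/r)$ for r-superlinear convergence. Under growth $r^p$ with $p>2$, the worst objective error is of exact order $n^{-2p/(p-2)}$.

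In §2 we fix the notation and collect some inequalities. A lower bound on the stepsizes is proved in §3. Then §4 constructs planar functions on which the iterates zigzag and the stepsizes grow slowly. The two sides are matched in §5.

## 2 Preliminary Results

Throughout, $\omega$ is a concave increasing bijection of $[0,+\infty[$, and $\alpha$ is a positive nondecreasing function on $]0,+\infty[$. We denote by $\mathcal F(\omega,\alpha)$ the set of differentiable convex functions on $\mathbb R^N$ having a minimizer $\bar x$ such that, for some $L,c>0$ and all $x,y$ near $\bar x$ with $x\neq\bar x$,

$$|\nabla f(x)-\nabla f(y)|\le L\,\omega(|x-y|),\qquad f(x)-f(\bar x)\ge c\,\alpha(|x-\bar x|)\,|x-\bar x|^2 .\tag{3}$$

Only the behaviour of $\omega$ and $\alpha$ near $0$ matters, up to constant factors. We therefore assume $\omega(1)=1$ and $\alpha\le1$. Quadratic growth is the case $\alpha\equiv1$. The letters $c,C$ stand for positive constants that may change from line to line, but do not depend on the iteration.

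For a run, we set

$$r_n:=|x_n-\bar x|,\qquad \varepsilon_n:=f(x_n)-f(\bar x),\qquad u_n:=\ln(1/|g_n|).$$

The run is *q-superlinear* if $r_{n+1}/r_n$ and $\varepsilon_{n+1}/\varepsilon_n$ tend to $0$. It is *r-superlinear* if $r_n^{1/n}$ and $\varepsilon_n^{1/n}$ tend to $0$. In our counterexamples the property fails for both sequences, so either one could be used alone in these definitions.

It is convenient to measure smoothness on the scale of the gradients. For $u,U\ge0$, define

$$\kappa(u):=\mathrm e^{u}\omega^{-1}(\mathrm e^{-u}),\qquad K(U):=1+\int_0^U\frac{\kappa(u)}{\ln(u+3)}\,du .$$

Because $\omega^{-1}$ is convex, $\kappa$ is nonincreasing, with values in $]0,1]$. Hence $K(2U)\le2K(U)$ and $K(U)\le1+U$.

**Lemma 2.** *For $U\ge4$, we have $cK(U)\le\Omega(\mathrm e^{-U})\le CK(U)$. Moreover, $\int_0^1ds/\omega(s)$ is finite if and only if $\int_0^\infty\kappa$ is finite.*

*Proof.* Put $\lambda(u):=\mathrm e^{-u}/\omega(\mathrm e^{-u})$. Then $\Omega(\mathrm e^{-U})=\int_3^U\lambda(u)\,du/\ln u$ and $\int_0^1ds/\omega(s)=\int_0^\infty\lambda$. Both claims follow by integrating

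$$\lambda(2u)-\mathrm e^{-u}\le\kappa(u)\le\lambda(u).$$

To prove these inequalities, note that $s/\omega(s)$ is nondecreasing and equals $\kappa(u)$ at $s=\omega^{-1}(\mathrm e^{-u})\le \mathrm e^{-u}$. This gives the second one. If this $s$ is at least $\mathrm e^{-2u}$, then $\kappa(u)\ge\lambda(2u)$. If not, $\omega(\mathrm e^{-2u})>\mathrm e^{-u}$ and so $\lambda(2u)<\mathrm e^{-u}$. □

The optimality condition in Step 1 is $x_n-x_{n+1}=t_ng_{n+1}$. Thus (1) reads

$$t_n\langle v_n,g_{n+1}\rangle=d_n|v_n|^2,\quad\text{or equivalently}\quad |g_n|^2-|g_{n+1}|^2=(1+2d_n/t_n)|v_n|^2 .\tag{4}$$

Convexity gives $d_n\ge0$, so $t_n\ge1$ and $|g_n|$ decreases. It also gives

$$\varepsilon_n-\varepsilon_{n+1}\ge t_n|g_{n+1}|^2,\qquad r_n^2-r_{n+1}^2\ge t_n^2|g_{n+1}|^2 .\tag{5}$$

Consequently $\{x_n\}$ is bounded and $g_n\to0$. Since the minimizer is unique, $x_n\to\bar x$.

**Lemma 3.** *Consider a run on $f\in\mathcal F(\omega,\alpha)$. For all large $n$ and all $u\ge0$,*

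$$\varepsilon_n\le|g_n|r_n,\qquad r_n\le C|g_n|/\alpha(|g_n|),\tag{6}$$

$$\max\Big\{\frac{r_{n+1}}{r_n},\frac{\varepsilon_{n+1}}{\varepsilon_n}\Big\}\le\frac{r_{n+1}}{t_n|g_{n+1}|}\le\frac{C}{t_n\,\alpha(|g_{n+1}|)},\tag{7}$$

$$|v_n|\ge2L\mathrm e^{-u}\ \Longrightarrow\ d_n\ge\frac{\kappa(u)}{2L},\tag{8}$$

$$|g_n|\le(1+t_n/d_n)\,|g_{n+1}| .\tag{9}$$

*Proof.* By convexity and (3), $|g_n|r_n\ge\varepsilon_n\ge c\,\alpha(r_n)r_n^2$. This proves (6) when $r_n\ge|g_n|$. Otherwise, the bound on $r_n$ follows from $\alpha\le1$. Combining (5) and (6) gives (7).

Next, the function $h(y):=f(y)-f(x_n)-\langle g_n,y-x_n\rangle$ is nonnegative, with gradient $-v_n$ at $x_{n+1}$. Take $s:=\omega^{-1}(|v_n|/2L)$, which tends to $0$. From (3),

$$0\le h(x_{n+1}+sv_n/|v_n|)\le h(x_{n+1})-s|v_n|+Ls\,\omega(s),$$

so $h(x_{n+1})\ge s|v_n|/2$. Exchange $x_n$ and $x_{n+1}$ and add the two inequalities to obtain $d_n\ge s/|v_n|$. Now (8) follows because $\omega^{-1}(\sigma)/\sigma$ is nondecreasing.

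Finally, (4) gives $|v_n|\le t_n|g_{n+1}|/d_n$, and hence (9). □

## 3 Growth of the Stepsizes

In view of (7), we need a lower bound on $t_n$. There are two obstacles. The gradient may move by tiny amounts, for which (8) is weak. It may also drop abruptly, so that few updates are made before a given accuracy is reached. Growth limits the first effect, and (9) limits the second.

In this section we assume

$$\liminf_{r\downarrow0}\alpha(r)\ln(1/r)>0\tag{10}$$

and consider a run on $f\in\mathcal F(\omega,\alpha)$. We divide it into blocks. Fix a large $n_0$, and let $n_{j+1}$ be the first $n$ with $|g_n|\le|g_{n_j}|/2$. Write

$$U_j:=u_{n_j},\qquad T_j:=t_{n_j},\qquad \tau_j:=t_{n_{j+1}-1},\qquad \kappa_j:=\kappa(2U_j).$$

Then $T_j\le\tau_j\le T_{j+1}$, and we may assume $U_0\ge3$.

**Lemma 4.** *If $n_0$ is large enough, then for all $j$,*

$$n_{j+1}-n_j\le C/\alpha(\mathrm e^{-U_j}),\qquad T_{j+1}-T_j\ge\kappa_j/2L,\tag{11}$$

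$$\ln2\le U_{j+1}-U_j\le C+\ln(\tau_j/\kappa_j).\tag{12}$$

*Proof.* By (5), each step of the block, except possibly the last, decreases $f$ by at least $|g_{n_j}|^2/4$. Comparing with (6) gives the first part of (11).

By (10), the block therefore has at most $CU_j$ steps. One of them satisfies $|v_n|\ge \mathrm e^{-U_j}/(2CU_j)\ge2L\mathrm e^{-2U_j}$, and (8) gives the second part of (11).

The first inequality in (12) holds by definition. For the second, let $k:=n_{j+1}-1$, so that $|g_k|>\mathrm e^{-U_j}/2$. If $|g_{k+1}|\ge|g_k|/2$, then $U_{j+1}-U_j\le\ln4$. Otherwise $|v_k|\ge \mathrm e^{-U_j}/4\ge2L\mathrm e^{-2U_j}$, and (8), (9) yield $|g_k|/|g_{k+1}|\le1+2L\tau_j/\kappa_j$. Since $\tau_j/\kappa_j\ge1$, (12) holds in both cases. □

**Proposition 5.** *Under (10), every run satisfies $t_n\ge cK(u_{n+1})$ for all large $n$.*

*Proof.* The inequality $\ln z\le z$, with $z=1/(\kappa_jU_j^2)$, gives

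$$\kappa_j\ln(1/\kappa_j)\le2\kappa_j\ln U_j+U_j^{-2}.$$

Using (12) and $\ln U_j\ge1$, we obtain

$$K(2U_{j+1})-K(2U_j)\le\frac{2\kappa_j(U_{j+1}-U_j)}{\ln U_j}\le C\kappa_j+\frac2{U_j^2}+2\kappa_j\frac{\ln\tau_j}{\ln U_j}.$$

If $\tau_j\le U_j$, the last term is at most $2\kappa_j$. If $\tau_j>U_j$, then $K(2U_j)\le1+2\tau_j$, and so $K(2U_{j+1})\le C\tau_j$. In all cases,

$$K(2U_{j+1})\le\max\{C\tau_j,\ K(2U_j)+C\kappa_j+2U_j^{-2}\}.\tag{13}$$

Now $\tau_j\le T_{j+1}$ and $\kappa_j\le2L(T_{j+1}-T_j)$. For a large enough constant $C'$, induction therefore gives

$$K(2U_j)\le C'T_j+2\sum_{i<j}U_i^{-2}.$$

The series converges by (12), so $K(2U_j)\le CT_j$. Inserting this in (13), we also get $K(2U_{j+1})\le C\tau_j$.

Let $n_j\le n<n_{j+1}$. If $n+1<n_{j+1}$, then $u_{n+1}\le2U_j$ and $t_n\ge T_j$. Otherwise $u_{n+1}=U_{j+1}$ and $t_n=\tau_j$. The claim follows in both cases. □

## 4 Zigzagging Trajectories

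From now on $N\ge2$, except in Remark 13. We prescribe the gradients and the stepsizes first, and construct the function afterwards.

### 4.1 From Gradients to a Function

Let $\{g_n\}$ be nonzero vectors with strictly decreasing norms, and let $1=t_0<t_1<\cdots$. Set $v_n:=g_n-g_{n+1}$ and $d_n:=t_{n+1}-t_n$. Assume that (4) holds and that $\sum t_n|g_{n+1}|<+\infty$. We can then define

$$x_n:=\sum_{k\ge n}t_kg_{k+1},\qquad f_n:=\sum_{k\ge n}\Big(t_k|g_{k+1}|^2+\tfrac12d_k|v_k|^2\Big).\tag{14}$$

The second series converges because, by (4), its general term is $\frac12t_k\langle g_k+g_{k+1},g_{k+1}\rangle$.

Building worst cases by convex interpolation is a standard technique [THG17], and the convex envelope used below is the extension formula of [ALM18]. We give a full proof because we also need to control growth.

**Proposition 6.** *Suppose there are $L\ge1$ and $c\in\,]0,1]$ such that, for all $i<j$,*

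$$\sum_{k=i}^{j-1}t_k\langle g_i-g_k,g_{k+1}\rangle\ge0,\tag{15}$$

$$\frac12\sum_{k=i}^{j-1}d_k|v_k|^2\ge|g_i-g_j|\;\omega^{-1}(|g_i-g_j|/L),\tag{16}$$

$$f_i\ge c\,\alpha(4|x_i|)\,|x_i|^2 .\tag{17}$$

*Then there is $f\in\mathcal F(\omega,\alpha)$, with $\bar x=0$ and $f(0)=0$, for which $\{x_n\}$ is a run with gradients $g_n$, stepsizes $t_n$ and values $f_n$.*

*Proof.* Put $D_{ij}:=f_i-f_j-\langle g_j,x_i-x_j\rangle$. For $i<j$, (14) and (4) give

$$D_{ij}=\sum_{k=i}^{j-1}\Big(t_k\langle g_{k+1}-g_j,g_{k+1}\rangle+\tfrac12d_k|v_k|^2\Big),$$

$$D_{ji}=\sum_{k=i}^{j-1}\Big(t_k\langle g_i-g_k,g_{k+1}\rangle+\tfrac12d_k|v_k|^2\Big).$$

Both are at least the left-hand side of (16): the first because $|g_j|\le|g_{k+1}|$, the second by (15).

Let $\varphi(s):=\int_0^s\omega$. The function $\sigma s-L\varphi(s)$ is maximal at $s=\omega^{-1}(\sigma/L)$, so (16) implies

$$|g_i-g_j|\,s\le D_{ij}+L\varphi(s)\qquad\text{for all } i,j \text{ and } s\ge0.\tag{18}$$

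Define $f$ as the largest convex function lying below all the functions

$$p_i(x):=f_i+\langle g_i,x-x_i\rangle+3L\varphi(|x-x_i|).$$

By (18), $f_j+\langle g_j,\cdot-x_j\rangle\le f\le p_j$. Thus $f$ is finite, $f(x_j)=f_j$ and $\nabla f(x_j)=g_j$.

We now check smoothness. The gradient of $\varphi(|x|)$ is $\omega(|x|)\hat x$, where $\hat x:=x/|x|$. If $|x|\ge|y|>0$, then $|y||\hat x-\hat y|\le|x-y|$ and $|\hat x-\hat y|\le2$. Concavity of $\omega$ gives

$$|\omega(|x|)\hat x-\omega(|y|)\hat y|\le\omega(|x-y|)+\omega(|y|)|\hat x-\hat y|\le3\,\omega(|x-y|).$$

Hence $\frac12[p_i(x+h)+p_i(x-h)]\le p_i(x)+9L|h|\omega(|h|)$. For fixed $h$, the convex function

$$x\mapsto\tfrac12[f(x+h)+f(x-h)]-9L|h|\omega(|h|)$$

therefore lies below every $p_i$, and so below $f$. It follows that, for $g\in\partial f(x)$,

$$0\le f(x+h)-f(x)-\langle g,h\rangle\le18L|h|\omega(|h|).$$

Thus $f$ is differentiable. For any $h$ with $|h|=|y-x|$, convexity gives

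$$\langle\nabla f(y)-\nabla f(x),h\rangle\le f(y+h)-f(x)-\langle\nabla f(x),y+h-x\rangle\le72L|h|\omega(|h|),$$

which is the first condition in (3).

For growth, let $j\to\infty$ in (18) and replace $s$ by $2s$. Since $\varphi(2s)\le4\varphi(s)$, we get $|g_i|s\le f_i/2+2L\varphi(s)$. The function

$$\psi(r):=\int_0^r\min\{s,1\}\,\alpha(4s)\,ds$$

is convex and increasing. It satisfies $\psi\le\varphi$, and $f_i\ge c\,\psi(|x_i|)$ by (17). Therefore

$$p_i(x)\ge\tfrac12f_i+L\varphi(|x-x_i|)\ge\tfrac c2\,[\psi(|x_i|)+\psi(|x-x_i|)]\ge c\,\psi(|x|/2).$$

The right-hand side is convex in $x$, so it lies below $f$. Also $\psi(r/2)\ge\frac3{32}\alpha(r)r^2$ for $r\le2$, and $f(0)=\lim f_n=0$. This proves the second condition in (3).

Finally, $x_n-x_{n+1}=t_n\nabla f(x_{n+1})$, so $x_{n+1}$ is the proximal point of $x_n$. By (4), Step 2 produces $t_{n+1}$. □

Our gradients will lie in a plane. We take $|g_0|=1$ and obtain $g_{n+1}$ by rotating $g_n$ through the angle $(-1)^n\vartheta_n$ and multiplying it by $\rho_n\in\,]0,1[$. With $\eta_n:=d_n/t_n$, condition (4) becomes

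$$\rho_n(\cos\vartheta_n-\rho_n)=\eta_n(1-2\rho_n\cos\vartheta_n+\rho_n^2).\tag{19}$$

We solve it in two ways.

### 4.2 Prescribing the Ratios

Take $d_n:=\kappa(u_n)/100$. At each step, choose freely between

- a *slow* step: $\rho_n:=1/10$;
- a *fast* step: $\rho_n:=\kappa(u_n)/(10t_n)$.

In both cases $10\eta_n\le\rho_n\le1/10$. Equation (19) then determines an acute angle $\vartheta_n$, with

$$\cos\vartheta_n=\frac{\rho_n+\eta_n/\rho_n+\eta_n\rho_n}{1+2\eta_n}\in\,]0,\,0.201].\tag{20}$$

We also set $J_n:=\ln(10t_n/\kappa(u_n))$. This sequence is nondecreasing, and

$$\ln10\le u_{n+1}-u_n\le J_n,\qquad t_n\le1+n/100\le1+u_n .\tag{21}$$

**Lemma 7.** *For any choice of slow and fast steps,*

$$t_{n+1}\le2K(u_n)+\sum_{k<n,\ k\text{ slow}}\kappa(u_k).\tag{22}$$

*If, in addition,*

$$\sup_{n\text{ slow}}\ t_n\,\alpha(\mathrm e^{-u_n/2})<+\infty,\tag{23}$$

*then (14) is a run on some $f\in\mathcal F(\omega,\alpha)$. In this run, whenever steps $n$ and $n+1$ are both slow, $r_{n+1}/r_n\ge1/20$ and $\varepsilon_{n+1}/\varepsilon_n\ge1/2000$.*

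*Proof.* Since $t_n\ge1+n\kappa(u_n)/100$, we have $\mathrm e^{J_n}\ge10+n/10$. By (21),

$$u_{n+1}+3\le(n+1)J_n+3\le10J_n\mathrm e^{J_n}\le \mathrm e^{3J_n}.$$

If step $n$ is fast, then $u_{n+1}-u_n=J_n$, and so

$$K(u_{n+1})-K(u_n)\ge\frac{J_n\,\kappa(u_{n+1})}{\ln(u_{n+1}+3)}\ge\frac{\kappa(u_{n+1})}3\ge d_{n+1}.$$

If it is slow, we use $d_{n+1}\le\kappa(u_n)$. Summation gives (22).

It remains to verify the assumptions of Proposition 6. The lengths $s_n:=t_n|g_{n+1}|$ satisfy $s_{n+1}/s_n=(1+\eta_n)\rho_{n+1}\le1/9$. Hence

$$\sum_{k>n}s_k\le s_n/8,\qquad \tfrac78s_n\le|x_n|\le\tfrac98s_n .\tag{24}$$

In (15), the term $k=i$ vanishes. The angle between $g_i$ and $g_{i+2}$ is $|\vartheta_i-\vartheta_{i+1}|$, whose cosine exceeds $0.97$ by (20). The term $k=i+1$ is therefore at least $0.87|g_i|s_{i+1}$. The absolute values of the later terms sum to at most $2|g_i|s_{i+1}/8$. This proves (15).

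Since $|v_i|\ge0.9|g_i|$, we have

$$\tfrac12d_i|v_i|^2\ge0.004\,\kappa(u_i)|g_i|^2=0.004\,|g_i|\,\omega^{-1}(|g_i|).\tag{25}$$

On the other hand, for $L\ge2$, convexity of $\omega^{-1}$ gives

$$|g_i-g_j|\,\omega^{-1}(|g_i-g_j|/L)\le\frac4L\,|g_i|\,\omega^{-1}(|g_i|).\tag{26}$$

Thus (16) holds with $L=1000$.

If step $n$ is fast, then $s_n=\kappa(u_n)|g_n|/10$, and (25) gives $f_n\ge0.4s_n^2$. If it is slow, then $f_n\ge s_n^2/t_n$ and

$$4|x_n|\le0.45(1+u_n)\mathrm e^{-u_n}\le \mathrm e^{-u_n/2}.$$

By (23), (24) and $\alpha\le1$, condition (17) holds in both cases.

Finally, suppose steps $n$ and $n+1$ are slow. The bound on $r_{n+1}/r_n$ comes from (24). The other bound follows from $\varepsilon_{n+1}\ge t_n|g_{n+2}|^2$ and $\varepsilon_n\le|g_n|r_n\le\frac98t_n|g_n||g_{n+1}|$. □

### 4.3 Prescribing the Angles

To obtain ratios close to 1, we fix the angles first.

**Lemma 8.** *Let $\vartheta_n\in\,]0,\pi/2[$ be nonincreasing, put $\gamma_n:=\cos\vartheta_n$, and let $0<d_n\le\gamma_0^2/4$. Then (19) has a solution $\rho_n\ge\gamma_n/2$ with*

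$$0<\gamma_n-\rho_n\le4\eta_n(1-\gamma_n^2)/\gamma_n .\tag{27}$$

*The resulting gradients satisfy (15) and, for $i<j$,*

$$|g_i-g_j|^2\le2\sum_{k=i}^{j-1}|v_k|^2 .\tag{28}$$

*Proof.* The left-hand side of (19) exceeds the right-hand side at $\rho_n=\gamma_n/2$, and is smaller at $\rho_n=\gamma_n$. Take a root between these values. Rewriting (19) as

$$(\gamma_n-\rho_n)\,[\rho_n-\eta_n(\gamma_n-\rho_n)]=\eta_n(1-\gamma_n^2)$$

gives (27), because the bracket is at least $\gamma_n/4$.

For $j>i$, the angle between $g_i$ and $g_j$ is the alternating sum $\vartheta_i-\vartheta_{i+1}+\cdots\pm\vartheta_{j-1}$, which lies in $[0,\vartheta_i]$. Hence

$$\langle g_i,g_j\rangle\ge\gamma_i|g_i||g_j|\ge|g_{i+1}||g_j| .$$

Taking $j=k+1$ shows that every term of (15) is nonnegative. We also obtain $|g_i-g_j|^2\le|g_i|^2-|g_j|^2$, and (28) follows from (4). □

## 5 Convergence Thresholds

We begin with the result that treats smoothness and growth together.

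**Theorem 9.** *Let $N\ge2$. Every run on every $f\in\mathcal F(\omega,\alpha)$ is q-superlinear if and only if*

$$\lim_{r\downarrow0}\alpha(r)\,\Omega(r)=+\infty.\tag{29}$$

*Proof.* By Lemma 2, (29) means $\alpha(\mathrm e^{-U})K(U)\to+\infty$. Since $K(U)\le1+U$, this implies (10). Proposition 5 and (7) then give q-superlinear convergence.

Suppose (29) fails. Choose positive $V_m\uparrow+\infty$ such that $\alpha(\mathrm e^{-V_m})K(V_m)$ is bounded. Passing to a subsequence, we may assume

$$\sum_{l=1}^{m}\kappa(V_l)\le K(V_m)\quad\text{for all } m\ge1.$$

Indeed, if $K$ is unbounded we can arrange $K(V_m)\ge m$. If $K$ is bounded, then $\kappa$ tends to $0$ and we can arrange $\kappa(V_m)\le2^{-m}$.

Use the construction of §4.2. Let $k_m$ be the first $n$ with $u_n\ge2V_m$. Make the steps $k_m$ and $k_m+1$ slow for every $m$, and all other steps fast. This is a valid recursive rule, since $u_n$ is known before step $n$ is chosen. Applying (22) with $n=k_m-1$, we get

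$$t_{k_m+1}\le1+t_{k_m}\le1+2K(2V_m)+2\sum_{l<m}\kappa(V_l)\le7K(V_m).$$

At these two slow steps, $\alpha(\mathrm e^{-u_n/2})\le\alpha(\mathrm e^{-V_m})$, so (23) holds. Lemma 7 provides a run in which both ratios stay away from $0$ along $\{k_m\}$. □

We now specialize to quadratic growth, the setting of the question raised in [LS94].

**Theorem 10.** *Let $N\ge2$. For the class $\mathcal F(\omega,1)$, the following are equivalent:*

(i) *$\Omega(r)\to+\infty$ as $r\downarrow0$;*

(ii) *$\mu_n\to0$ in every run;*

(iii) *every run is q-superlinear;*

(iv) *every run is r-superlinear.*

*Proof.* Proposition 5 and Lemma 2 give (i) ⇒ (ii). Inequality (7) gives (ii) ⇒ (iii), and (iii) ⇒ (iv) is clear.

Suppose (i) fails, so that $K$ is bounded. We use §4.2 again. First observe that, if all steps from some index on are fast, then

$$\liminf u_n\kappa(u_n)=0.$$

Indeed, (22) then shows that $\{t_n\}$ is bounded, so $\sum\kappa(u_n)<+\infty$. If we had $\kappa(u_n)\ge c/u_n$ for large $n$, (21) would give $u_n\le nJ_n\le n(C+\ln u_n)$. Then $u_n=O(n\ln n)$ and $\sum\kappa(u_n)=+\infty$, a contradiction.

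We can therefore proceed in stages $m=1,2,\ldots$ At stage $m$, take fast steps until $u_n\ge1$ and $u_n\kappa(u_n)\le2^{-m}$. Then take $\lceil u_n\rceil$ slow steps.

Stage $m$ contributes at most $2^{1-m}$ to the sum in (22). Thus $\{t_n\}$ is bounded, (23) holds, and we obtain a run on a function of $\mathcal F(\omega,1)$. The last slow index $k$ of a stage satisfies $k\ge\lceil u_n\rceil$, hence $u_{k+1}\le(1+\ln10)k\le4k$. By (5), $r_k\ge \mathrm e^{-4k}$ and $\varepsilon_k\ge \mathrm e^{-8k}$ for infinitely many $k$, so (iv) fails. □

This example is slow only intermittently. Slowness along the whole sequence has a different threshold.

**Theorem 11.** *Let $N\ge2$.*

(i) *If $\int_0^1ds/\omega(s)=+\infty$, every run on $f\in\mathcal F(\omega,1)$ satisfies $\liminf\varepsilon_n^{1/n}=0$.*

(ii) *If this integral is finite, then for every $\theta\in\,]0,1[$ there is a run on some $f\in\mathcal F(\omega,1)$ with $\varepsilon_{n+1}/\varepsilon_n\to\theta$ and $\inf\mu_n>0$.*

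*Proof.* (i) Suppose $\liminf\varepsilon_n^{1/n}>0$. Then $u_n=O(n)$ by (6). By (11), the blocks of §3 have bounded length, so $U_j\le C(j+1)$. Lemma 2 and the monotonicity of $\kappa$ give $\sum\kappa(2U_j)=+\infty$. Hence $t_n\to+\infty$ by (11), and the run is q-superlinear by (7). This is a contradiction.

(ii) Apply Lemma 8 with $\gamma_n\equiv\sqrt\theta$, choosing recursively $d_n:=\theta\kappa(u_n)/4$. Since $u_n\ge\frac n2\ln(1/\theta)$, Lemma 2 gives $\sum d_n<+\infty$. Thus $t_n$ has a finite limit $t_\infty$, and $\rho_n\to\sqrt\theta$ by (27).

We have $|v_i|\ge(1-\sqrt\theta)|g_i|$, so $d_i|v_i|^2\ge c|g_i|\omega^{-1}(|g_i|)$. By (26), condition (16) holds for large $L$. From (14) and dominated convergence,

$$|x_n|\le C|g_n|,\qquad \frac{f_n}{|g_n|^2}\to\frac{t_\infty\theta}{1-\theta}.$$

This gives (17) and $f_{n+1}/f_n\to\theta$. Proposition 6 completes the proof. □

As an illustration, assume quadratic growth and take, near $0$,

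$$\omega(s)=s\,\ln(1/s)\,[\ln\ln(1/s)]^a,\qquad a\ge0.$$

- If $a=0$, every run is q-superlinear.
- If $0<a\le1$, some run is not r-superlinear, but no run has an exact linear rate.
- If $a>1$, every linear rate occurs.

In all three cases, $\nabla f$ is Hölder continuous near $\bar x$ of every order below 1.

Our last theorem keeps the Lipschitz gradient and relaxes the growth.

**Theorem 12.** *Let $N\ge2$ and $\omega(s)=s$. For the class $\mathcal F(\omega,\alpha)$:*

(i) *every run is q-superlinear if and only if $\alpha(r)\ln(1/r)/\ln\ln(1/r)\to+\infty$;*

(ii) *every run is r-superlinear if and only if $\alpha(r)\ln(1/r)\to+\infty$;*

(iii) *if $\alpha(r)=r^{p-2}$ near $0$, with $p>2$, then every run satisfies $\varepsilon_n=O(n^{-2p/(p-2)})$, and some run satisfies $\varepsilon_n\ge c\,n^{-2p/(p-2)}$ for all $n\ge1$.*

*Proof.* Here $\kappa\equiv1$ and $\Omega(r)\sim\ln(1/r)/\ln\ln(1/r)$, so (i) is a case of Theorem 9. Note also that (8) gives $t_n\ge cn$.

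(ii) Assume the condition holds. Suppose that, for some $B>0$, we have $u_n\le Bn$ for infinitely many $n$. For such $n$ and $n/2\le k<n$, (7) gives

$$\frac{r_{k+1}}{r_k}\le\zeta_n:=\frac{C}{n\,\alpha(\mathrm e^{-Bn})}\to0 .$$

By (5), $\mathrm e^{-Bn}\le|g_n|\le r_{n-1}\le r_0\,\zeta_n^{\,n/2-2}$, which is impossible for large $n$. Hence $u_n/n\to+\infty$. Since (6) gives $r_n\le Cu_n\mathrm e^{-u_n}$ and $\varepsilon_n\le|g_n|r_n$, the run is r-superlinear.

Conversely, suppose $V_m\,\alpha(\mathrm e^{-V_m})$ is bounded for some positive $V_m\to+\infty$. In §4.2, make step $n$ slow exactly when $u_n\in\bigcup_m[2V_m,5V_m]$. Then (23) follows from $t_n\le1+u_n$.

By (21), $u_{n+1}-u_n\le\ln(10+10u_n)$. For large $m$, the sequence $\{u_n\}$ therefore enters $[2V_m,3V_m]$, and then advances by steps of $\ln10$ until it exceeds $5V_m$. The last $k$ with $u_k\le5V_m$ satisfies $k\ge V_m/2$ and $u_{k+1}\le6V_m\le12k$. By (5), $r_k\ge \mathrm e^{-12k}$ and $\varepsilon_k\ge \mathrm e^{-24k}$.

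(iii) Put $\beta:=2p/(p-2)$. Growth gives $|g_n|\ge\varepsilon_n/r_n\ge c\,\varepsilon_n^{1-1/p}$. Summing (5) from $n$ to $2n-1$, we get $\varepsilon_n\ge cn^2\varepsilon_{2n}^{2-2/p}$. The numbers $z_n:=n^\beta\varepsilon_n$ thus satisfy $z_{2n}^{2-2/p}\le Cz_n$. Because $2-2/p>1$, they are bounded along the powers of 2. The upper bound follows since $\{\varepsilon_n\}$ decreases.

For the lower bound, put $b:=2(p-1)/(p-2)>2$. Apply Lemma 8 with

$$\gamma_n:=1-\frac b{n+2b},\qquad d_n:=\frac1{16}.$$

By (27), $\rho_n=1-b/n+O(n^{-2})$, so $cn^{-b}\le|g_n|\le Cn^{-b}$ for $n\ge1$. From (14),

$$|x_n|\le Cn^{2-b}=Cn^{-\beta/p},\qquad f_n\ge cn^{2-2b}=cn^{-\beta}.$$

This proves (17), while (28) gives (16) with $L=64$. Proposition 6 applies. □

For $p=3$, the growth order in Proposition 15 of [LS94], even linear convergence can thus be lost: the error can be of order $n^{-6}$.

*Remark 13.* The restriction $N\ge2$ in Theorems 9–11 is necessary. Let $N=1$, and assume only differentiability and quadratic growth; the proof of (7) uses nothing more. If $t_n\to+\infty$, the run is q-superlinear by (7). Otherwise $d_n\to0$. By (4), the $g_n$ have a common sign and $|g_{n+1}|/|g_n|\le d_n$. Hence $r_{n+1}\le\sum_{k>n}t_k|g_{k+1}|=o(|g_{n+1}|)$, and (7) again gives q-superlinear convergence. □

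*Remark 14.* The equivalences above concern classes of functions, and each counterexample is built for one starting point. A particular run can be superlinear although $\mu_n$ stays away from $0$. For example, take only fast steps in §4.2 when $K$ is bounded: then $\{t_n\}$ is bounded and $\rho_n\to0$, so (24) and (7) apply. Our analysis also relies on exact proximal points and on the scalar update. It makes no claim about the cutting-plane implementation or the full-matrix variant of [LS94]. □
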